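# Ridge and Best Subset Selection Are the Only Penalties That Can Be Tuned from Few Regression Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a regularization coefficient is learned from a sample of linear regression tasks with $d$ features. In the worst case, ridge regression needs about $\log d$ tasks and the lasso needs about $d$. We ask which other penalties are as cheap to tune as ridge. Among coordinate-wise penalties that are even, monotone in magnitude and continuous away from zero, there is exactly one up to scaling: the L0 penalty. These two need $\Theta(\log d/\epsilon^2)$ tasks for excess loss $\epsilon$. Every other penalty needs $\Omega(d/\epsilon^2)$, however smooth or close to quadratic it is, and this is tight for semialgebraic penalties. We also determine when good conditioning helps. It restores a logarithmic bound for all convex penalties, but for no piecewise smooth nonconvex penalty other than L0. Finally, the two cheap penalties are expensive in combination. With a fixed L0 term, tuning the ridge coefficient over $[1,2]$ takes $\Theta(d/\epsilon^2)$ tasks, even if every task has two training examples and all data have norm at most one.

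## 1 Introduction

Given inputs $X\in\mathbb R^{d\times n}$ and outputs $y\in\mathbb R^n$, many regression estimators minimize
$$\|X^\top w-y\|^2+\lambda\sum_{j=1}^d\rho(w_j).\tag{1}$$
The choices $\rho(t)=t^2$, $|t|$ and $\mathbf 1\{t\ne0\}$ give ridge regression, the lasso and best subset selection. Other common choices are $|t|^q$, the Huber penalty, SCAD and MCP. In data-driven tuning (Balcan et al., 2022), one learns $\lambda$ from a sample of tasks and uses it on a new task from the same distribution.

Balcan, Goyal and Sharma (2025) bring together three worst-case bounds on the pseudo-dimension of this problem. They prove $O(\log d)$ for ridge and $O(d)$ for best subset selection, and they recall the $\Theta(d)$ bound of Balcan et al. (2023) for the elastic net. Their main results improve on the worst case for well-conditioned data. They leave open the joint tuning of L0 with L1 or L2.

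In this list, ridge is exponentially cheaper than the rest. Smoothness and strong convexity are natural explanations, and either would give ridge many cheap neighbors. This leads to our question: *which penalties can be tuned from far fewer than $d$ tasks?*

**Summary of contributions.**

- We show that best subset selection is as cheap as ridge. This improves the $O(d)$ bound to a tight $\Theta(\log d)$ (Theorem 3.1).
- Our main result is that every other penalty needs $\Omega(d/\epsilon^2)$ tasks, with a constant that does not depend on the penalty (Theorem 4.1). We obtain tight bounds for every combination of L0, L1 and L2 as a consequence (Corollary 4.2).
- We classify piecewise smooth penalties again on bounded, well-conditioned tasks. There the cheap penalties are the convex ones and L0 (Theorem 5.1).
- We show that two training examples per task already make the combination of L0 and L2 as hard as it can be (Theorem 5.2).

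**Technical novelty.** The known lower bound for the elastic net relies on explicit formulas for the lasso path. A general penalty has no such formulas. We instead assemble a training set from small, weakly coupled blocks.

1. For convex penalties, a heavily weighted example has a residual proportional to $\lambda\rho'$ at a point of our choice. We use three such residuals to fold the path and gain one bit of shattering.
2. For nonconvex penalties, two exchangeable features form a switch whose two states have exactly equal cost. One extra example makes $m$ switches display $m$ binary digits of a rescaled $\lambda$.

### 1.1 Informal results and key insights

**Theorem 1.1 (Informal Theorems 3.1, 4.1 and 5.1).** *The number of tasks needed for excess loss $\epsilon$ is $\epsilon^{-2}$ times the following.*

| Penalty | All tasks | Bounded, well-conditioned tasks |
|---|---|---|
| Ridge or L0 | $\Theta(\log d)$ | $O(\log d)$ |
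| Any other convex penalty | $\Omega(d)$ | $O(\log d)$ |
| Any other nonconvex penalty | $\Omega(d)$ | $\Omega(d)$ |

*The last column is for piecewise $C^2$ penalties and $\lambda\in[1,2]$.*

Two ingredients make tuning expensive. The solution must respond to fine changes in $\lambda$, and it must depend nonlinearly on the outputs. Ridge lacks the second ingredient. Best subset selection lacks the first, because its solution changes at most $d$ times. All other penalties have both, including the sum of these two.

### 1.2 Related work

**Tuning regression across tasks.** The $\Omega(d)$ bound of Balcan et al. (2023) builds on the exponentially long lasso paths of Mairal and Yu (2012). Sharma (2026, Theorem N.3) shatters $\lfloor\log_2d\rfloor$ ridge tasks, so the pseudo-dimension of ridge is already known. We include it for completeness.

Le et al. (2026) and Nguyen and Nguyen (2026) give upper bounds for broad classes of algebraically structured objectives, and the latter paper also gives lower bounds. Those lower bounds exhibit some hard objective within a class. In our setting the penalty is prescribed and only the data can be chosen. Our matching upper bound is a routine application of their real algebraic approach.

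**Origins of the constructions.** Repeated folding appears in Mairal and Yu (2012) and in depth separations for neural networks (Telgarsky, 2016). Koiran and Sontag (1997) use very small weights to exploit the local behavior of an activation function. Our switch resembles gadgets in NP-hardness proofs for concave penalties (Chen et al., 2014). Tank and Hopfield (1986) extract binary digits by minimizing a quadratic energy. The bound on the number of pieces of the L0 path is well known (see Soussen et al., 2015).

## 2 Problem setting and notation

**Definition 1 (Penalty).** A *penalty* is an even function $\rho:\mathbb R\to[0,\infty)$ with $\rho(0)=0$ that is nondecreasing on $[0,\infty)$, continuous on $(0,\infty)$, and not identically zero.

Every penalty is lower semicontinuous. Shape parameters, such as those of SCAD and MCP, are held fixed, and $\lambda$ multiplies the penalty.

Let $W_\lambda(X,y)$ be the set of global minimizers of (1). It is nonempty and compact when $XX^\top$ is invertible. A task is a quadruple $P=(X,y,X_v,y_v)$ with $n_v$ validation examples, and its loss is
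$$l_\lambda(P)=\sup_{w\in W_\lambda(X,y)}\frac1{n_v}\|X_v^\top w-y_v\|^2,\qquad\sup\emptyset=0 .$$
Our lower bounds do not exploit this treatment of ties. They hold for any rule that selects a minimizer from $\lambda$ and the training data.

Let $\mathcal H_\rho=\{l_\lambda:\lambda>0\}$. Its pseudo-dimension $\mathrm{Pdim}(\mathcal H_\rho)$ is the largest $m$ for which there are tasks $P_j$ and thresholds $r_j$ such that $(\mathbf 1\{l_\lambda(P_j)>r_j\})_{j\le m}$ takes all $2^m$ values.

Sample complexity requires a bounded loss, so we use $\min\{1,l_\lambda\}$ except in Theorem 5.2. Let $N_\rho(d,\epsilon)$ be the least number of i.i.d. tasks from which some algorithm achieves expected loss within $\epsilon$ of the infimum over $\lambda$, for every task distribution. Truncation does not increase pseudo-dimension. The standard chaining bound (Anthony and Bartlett, 1999) therefore gives
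$$N_\rho(d,\epsilon)=O\big((1+\mathrm{Pdim}(\mathcal H_\rho))/\epsilon^2\big).\tag{2}$$
The same bound holds for any loss bounded by an absolute constant.

Throughout, $d\ge4$ and $0<\epsilon\le1/80$. As in Balcan et al. (2022, 2023), the examples within a task need not be i.i.d.

Adding a training example adds the square of an affine function of $w$ to (1), and every such square can be obtained. We describe training sets by listing these squares.

**Definition 2 (Encoding).** A penalty *encodes $m$ bits with $d$ features* if, for every $\xi\in(0,1)$, there are a training set $(X,y)$ with $XX^\top$ invertible, affine functions $f_1,\dots,f_m:\mathbb R^d\to\mathbb R$, and values $\lambda_\sigma\in[1,2]$ for $\sigma\in\{\pm1\}^m$, such that
$$|f_j(w)-\sigma_j|<\xi\qquad\text{for all }j,\ \sigma\text{ and }w\in W_{\lambda_\sigma}(X,y).$$

The property persists when $d$ increases, since each new feature $w_i$ can be given its own square $w_i^2$.

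**Lemma 2.1.** *If $\rho$ encodes $m$ bits with $d$ features, then $\mathrm{Pdim}(\mathcal H_\rho)\ge m$ and $N_\rho(d,\epsilon)\ge cm/\epsilon^2$ for an absolute constant $c>0$. Both bounds remain valid if $\lambda$ is restricted to $[1,2]$, or if the family is enlarged by further penalty coefficients.*

The proof is in Appendix A.

## 3 Sample complexity of tuning ridge and best subset selection

**Theorem 3.1.** *Let $\rho$ be a positive multiple of $t^2$ or of $\mathbf 1\{t\neq0\}$. Then*
$$\mathrm{Pdim}(\mathcal H_\rho)=\Theta(\log d),\qquad N_\rho(d,\epsilon)=\Theta(\log d/\epsilon^2).$$
*On tasks with at most $n$ training examples, the pseudo-dimension is $O(\log(1+\nu))$, where $\nu=\min\{n,d\}$.*

*Proof.* By rescaling the data, we may take the multiple to be one. We claim that for each task and threshold $r$, at most $2\nu$ points cut $(0,\infty)$ into open intervals on which $\mathbf 1\{l_\lambda>r\}$ is constant.

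For ridge, $XX^\top$ has at most $\nu$ nonzero eigenvalues. Hence $l_\lambda-r$ is a polynomial of degree at most $2\nu$ divided by a positive polynomial, and the claim follows.

For L0, let $q_k$ be the least training error of a vector with at most $k$ nonzero entries. The optimal value of (1) is $\min_{0\le k\le\nu}(q_k+\lambda k)$, which has at most $\nu$ breakpoints. Between breakpoints a single $k$ attains the minimum. There $W_\lambda$ is the set of $k$-sparse vectors with training error $q_k$, which does not depend on $\lambda$.

It follows that $m$ tasks produce at most $4\nu m+1$ patterns. Shattering therefore requires $m=O(\log(1+\nu))$, and (2) gives the upper bound on $N_\rho$.

For the lower bounds, we find $d$ values of $\lambda\in[1,2]$ with unique and linearly independent solutions.

- For L0, take $X=I$ and $y_j^2=1+j/d$. At $\lambda=1+(i-\frac12)/d$ the solution has support $\{i,\dots,d\}$.
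- For ridge, take $XX^\top=\mathrm{diag}(1,\dots,d)$ and $Xy=\mathbf 1$. The solutions $(1/(j+\lambda))_j$ at $d$ distinct values form a nonsingular Cauchy matrix.

Linear functions can take arbitrary values on these solutions. Both penalties thus encode $\lfloor\log_2d\rfloor$ bits, and Lemma 2.1 applies. ∎

## 4 Sample complexity of tuning all other penalties

A penalty is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities. This includes all piecewise polynomial penalties with finitely many pieces, and $|t|^q$ for rational $q>0$.

**Theorem 4.1.** *Let $\rho$ be a penalty that is a multiple of neither $t^2$ nor $\mathbf 1\{t\ne0\}$. Then, for an absolute constant $c>0$,*
$$\mathrm{Pdim}(\mathcal H_\rho)\ge\Big\lfloor\frac{d-1}3\Big\rfloor,\qquad N_\rho(d,\epsilon)\ge\frac{c\,d}{\epsilon^2}.$$
*If $\rho$ is semialgebraic, both bounds are tight up to a factor depending only on $\rho$.*

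*Proof.* There are three cases.

1. If $\rho$ is convex, it encodes $m$ bits with $3m+1$ features by Lemma B.1.
2. If $\rho$ is nonconvex and has a finite nonzero derivative at some point, it encodes $m$ bits with $2m+1$ features by Lemma C.1.
3. If $\rho$ has no such point, it encodes $m$ bits with $m$ features by Lemmas C.2 and C.3.

Lemma 2.1 gives the lower bounds. Lemma D.1 and (2) give the upper bounds. ∎

**Corollary 4.2.** *Jointly tuning any two, or all three, of the coefficients in $\lambda_0\|w\|_0+\lambda_1\|w\|_1+\lambda_2\|w\|^2$, with any remaining coefficient set to zero, has pseudo-dimension $\Theta(d)$ and sample complexity $\Theta(d/\epsilon^2)$.*

*Proof.* Setting the tuned coefficients equal gives a penalty covered by the three cases above, so Lemma 2.1 gives the lower bounds. Lemma D.1 allows several coefficients and gives the upper bounds. ∎

**Discussion and comparison with previous work.**

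1. The kink of the lasso is not needed for its $\Omega(d)$ bound. The same bound holds for $|t|^{2.001}$ and for the analytic, strongly convex penalty $t^2+10^{-6}\log\cosh t$.
2. Corollary 4.2 settles the worst-case form of the joint tuning question in Appendix C of Balcan, Goyal and Sharma (2025).
3. That appendix also asks how much nice distributions can help for L0 alone. By Theorem 3.1, the worst case is already within a factor $O(\log d)$ of the dimension-free rate $1/\epsilon^2$.

## 5 Bounded and well-conditioned tasks

The convex construction uses very unequal example weights and large validation inputs. We now ask whether this is necessary.

Call a task *$K$-regular* if $K^{-1}I\preceq XX^\top\preceq KI$, $n\le Kd$, every input has norm at most $K$, and every output has magnitude at most $K$.

**Theorem 5.1.** *Let $\rho$ be a penalty that is $C^2$ outside a finite set. Consider tuning $\lambda\in[1,2]$ over distributions of $K$-regular tasks.*

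1. *If $\rho$ is convex or a multiple of $\mathbf 1\{t\ne0\}$, then $O(\log(Kd)/\epsilon^2)$ tasks suffice.*
2. *Otherwise there is a $K$, depending only on $\rho$, for which $\Omega(d/\epsilon^2)$ tasks are necessary.*

*Proof.* The L0 case follows from Theorem 3.1. Let $\rho$ be convex, let $w,w'$ be the solutions at $\lambda,\mu\in[1,2]$, and put $e=X^\top w-y$ and $e'=X^\top w'-y$. The optimality conditions and monotonicity of the subdifferential give
$$\langle e/\lambda-e'/\mu,\;e-e'\rangle\le0 .$$
Comparison with the zero vector gives $\|e'\|\le\|y\|$. Hence $\|e-e'\|\le|\lambda-\mu|\,\|y\|$, and so $\|w-w'\|\le K^2\sqrt d\,|\lambda-\mu|$. The truncated loss is therefore $2K^3\sqrt d$-Lipschitz in $\lambda$. Dudley's entropy integral bounds its expected uniform deviation over $T$ tasks by $O(\sqrt{\log(Kd)/T})$.

The second part follows from the last assertion of Lemma C.1 and Lemma 2.1. ∎

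### 5.1 Two training examples per task

Best subset selection is often combined with a ridge term in practice (Hazimeh and Mazumder, 2020). For this estimator the lower bound needs neither a truncated loss nor many examples.

**Theorem 5.2.** *Let $d\ge100$, and consider tuning $\lambda\in[1,2]$ in*
$$\|X^\top w-y\|^2+\frac1{3d}\|w\|_0+\lambda\|w\|^2.\tag{3}$$
*Suppose each task has two training examples and one validation example, with inputs of norm at most one and outputs in $[-1,1]$. For the untruncated squared loss, the sample complexity is $\Theta(d/\epsilon^2)$.*

*Proof sketch.* The first example is symmetric in the features, so it determines only the size of the support. The second is very small and chooses among supports of that size. It does so by solving a subset-sum problem whose target moves with $\lambda$. The same subset-sum problem copies one digit of the target onto a constant fraction of the features, where a unit validation vector can detect it. The full proof is in Appendix E. ∎

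On these tasks, either penalty alone has pseudo-dimension $O(1)$ by Theorem 3.1.

## 6 Discussion and future work

Among coordinate-wise penalties, the worst-case number of tasks is either logarithmic or at least linear in $d$. Conditioning removes the linear cost for convex penalties. For nonconvex penalties other than L0, distribution-dependent improvements must use more than bounded data and a bounded condition number.

Our hard tasks are specified to high precision, and their examples are not i.i.d. Our results therefore do not address tasks with random designs or noise. We also do not know the exact order for non-semialgebraic penalties such as $\log\cosh t$, or the corresponding classification for group and spectral penalties.

## A Background

We first record the form of Assouad's method that we need.

**Lemma A.1.** *Let $2m$ tasks have losses $\ell_{j,\pm}(\lambda)\in[0,6]$, where $\lambda$ ranges over an arbitrary set. Put*
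$$a=\frac1{2m}\sum_j(\ell_{j,+}+\ell_{j,-}),\qquad g_j=\frac{\ell_{j,-}-\ell_{j,+}}2 .$$
*Suppose that for each $\sigma\in\{\pm1\}^m$ there is $\lambda_\sigma$ with $a(\lambda_\sigma)\le\inf a+\epsilon$ and $\sigma_jg_j(\lambda_\sigma)\ge1/10$ for all $j$. Then expected excess loss $\epsilon$ requires $\Omega(m/\epsilon^2)$ tasks.*

*Proof.* Let $\theta=40\epsilon\le1/2$. The distribution $D_\sigma$ picks $j$ uniformly and then a sign with mean $\theta\sigma_j$. Its expected loss is $a-\frac\theta m\sum_j\sigma_jg_j$, which at $\lambda_\sigma$ is at most $\inf a+\epsilon-\theta/10$.

If $\sigma$ and $\sigma'$ differ in one coordinate, then
$$\mathrm{KL}(D_\sigma\|D_{\sigma'})=\frac\theta m\log\frac{1+\theta}{1-\theta}\le\frac{3\theta^2}m .$$
By Pinsker's inequality, samples of $T$ tasks are within total variation distance $v=\sqrt{3T\theta^2/(2m)}$. Since $|g_j|\le3$, any output $\hat\lambda$ satisfies $\mathbb E[\sigma_jg_j(\hat\lambda)]\le3v$ when $\sigma$ is uniform. The average excess loss is thus at least $\theta(1/10-3v)-\epsilon$. For this to be at most $\epsilon$ we need $v\ge1/60$. ∎

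*Proof of Lemma 2.1.* Use Definition 2 with $\xi=\sqrt\epsilon$. Let $P_{j,\pm}$ have the given training set and one validation example with squared error $(f_j(w)\mp1)^2$. The tasks $P_{j,-}$ are shattered with threshold one.

For any $w$, at least one of $|f_j(w)\mp1|$ is at least one. The truncated losses therefore satisfy $a\ge1/2$ at every hyperparameter, including those of an enlarged family. At $\lambda_\sigma$ we have $a\le(1+\epsilon)/2$ and $\sigma_jg_j\ge(1-\epsilon)/2$. Lemma A.1 applies. ∎

**Lemma A.2 (Stability).** *Let $(X_k,y_k,\lambda_k)\to(X,y,\lambda)$, where $XX^\top$ is invertible and $\lambda>0$. Any sequence $w_k\in W_{\lambda_k}(X_k,y_k)$ is bounded, and its limit points lie in $W_\lambda(X,y)$. In particular, an open set containing $W_\lambda(X,y)$ contains all minimizers of all sufficiently close problems.*

*Proof.* Comparison with zero gives $\|X_k^\top w_k-y_k\|\le\|y_k\|$, so the sequence is bounded. Now compare $w_k$ with any fixed vector and pass to the limit using lower semicontinuity. ∎

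**Lemma A.3 (Reading a derivative).** *Suppose $\rho$ is differentiable at $z$. Let $t$ minimize $B(t-z)^2+\lambda\rho(t)$, and put $h=2B(z-t)$. Then $h-\lambda\rho'(z)\to0$ as $B\to\infty$, uniformly over $\lambda\in[1,2]$ and over minimizers.*

*Proof.* We have $B(t-z)^2\le2\rho(z)$, so $t\to z$ uniformly. After subtracting $\lambda\rho(z)$ and multiplying by $4B$, the objective equals $h^2-2\lambda\rho'(z)h+o(1)|h|$. Comparison with $h=0$ shows that $h$ is bounded. Comparison with $h=\lambda\rho'(z)$ then gives $(h-\lambda\rho'(z))^2=o(1)$. ∎

## B Proofs for convex penalties

**Lemma B.1.** *A convex penalty that is not a multiple of $t^2$ encodes $m$ bits with $3m+1$ features.*

*Proof.* Fix $\xi$. Choose $z_0$ where $\rho$ has a nonzero derivative, and $M$ such that $\rho$ is not a polynomial of degree at most two on $(-M,M)$.

*Step 1: nonlinearity at every scale.* We claim that for every $\kappa>0$ there are $z\in[-M,M]$ and $0<\theta_1<\theta_2<\min\{1,(1+\xi)\theta_1\}$ such that
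$$H(\theta)=\rho'(z+\kappa\theta)+\rho'(z-\kappa\theta)$$
is defined at $\theta_1$ and $\theta_2$, with $H(\theta_1)\ne H(\theta_2)$.

For each $z$, the function $H$ is defined outside a countable set. Suppose it is constant on its domain in $(0,1)$ for every $z\in[-M,M]$. By integration, $\rho(z+u)-\rho(z-u)$ is linear in $u\in[0,\kappa]$. Hence
$$\rho(z+2u)-\rho(z-2u)=2\big(\rho(z+u)-\rho(z-u)\big),\qquad0\le u\le\kappa/2 .$$
This identity passes to mollifications of $\rho$ on slightly smaller intervals. Taylor expansion in $u$ shows that their third derivatives vanish. Then $\rho$ is a polynomial of degree at most two on $(-M,M)$, a contradiction.

So $H$ takes two different values for some $z$. Join the two arguments by a finite increasing chain in the domain of $H$ with consecutive ratios below $1+\xi$. Some consecutive pair proves the claim.

*Step 2: the induction hypothesis.* When $XX^\top$ is invertible, the solution $w_\lambda$ is unique and continuous in $\lambda$. For each $j\ge0$ we construct such a training set with $3j+1$ features, affine functions $f_1,\dots,f_j,s$, and compact intervals $I_\sigma\subseteq[1,2]$ for $\sigma\in\{\pm1\}^j$, so that:

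- (i) $|f_i(w_\lambda)-\sigma_i|<\xi$ for all $i\le j$ and $\lambda\in I_\sigma$;
- (ii) on each $I_\sigma$, the function $s(w_\lambda)$ takes a value below $-1$ and a value above $1$.

For $j=0$, use the single square $B(t-z_0)^2$ and the interval $[1,2]$, with
$$s=4\left(\frac{2B(z_0-t)}{\rho'(z_0)}-\frac32\right).$$
Lemma A.3 gives (ii) for large $B$.

*Step 3: adding three features.* Given stage $j$, add features $t_+,t_-,t_0$ and, with a new weight $B$, the squares
$$B(t_+-z-\kappa s(w))^2+B(t_--z+\kappa s(w))^2+B(t_0-z_0)^2 .$$
The new design again has full rank. We choose $\kappa$ first, then $z$, then $B$.

Minimizing out the new features changes the old objective, up to a constant, by
$$G(w)=e(z+\kappa s(w))+e(z-\kappa s(w)),\qquad e(x)=\min_t\{B(t-x)^2+\lambda\rho(t)\}.$$
The function $e$ is convex and differentiable, and $0\le e\le2\rho$. Convexity then gives $|e'(x)|\le2\rho(M+2)$ for $|x|\le M+1$.

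Let $\mu>0$ be a strong convexity constant of the old training error, and suppose $\kappa\max_{\lambda\in[1,2]}|s(w_\lambda)|\le1$. Since $G$ is convex, the old coordinates of the solution move by at most
$$\frac{\|\nabla G(w_\lambda)\|}{\mu}\le\frac{4\kappa\,\rho(M+2)\,\|\nabla s\|}{\mu}.$$
This bound is uniform in $\lambda\in[1,2]$, $z\in[-M,M]$ and $B>0$. Fix $\kappa$ so small that (i) and (ii) hold for the new solution, whatever $z$ and $B$ are. Then take $z,\theta_1,\theta_2$ from Step 1.

*Step 4: folding.* Define the affine functions
$$h_\pm=2B(z\pm\kappa s(w)-t_\pm),\qquad h_0=2B(z_0-t_0),$$
$$\tilde s=h_++h_--\frac{H(\theta_1)+H(\theta_2)}{2\rho'(z_0)}\,h_0 .$$
At the solution, each new feature minimizes its own one-dimensional objective given $w$. By Lemma A.3, whenever $s(w)=\pm\theta_i$ at the solution,
$$\tilde s=\lambda\left(H(\theta_i)-\frac{H(\theta_1)+H(\theta_2)}2\right)+o(1)$$
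as $B\to\infty$, uniformly in $\lambda$. Fix $B$ so large that $\tilde s$ has one strict sign whenever $|s|=\theta_1$ and the opposite strict sign whenever $|s|=\theta_2$.

By (ii) and continuity, $I_\sigma$ contains a compact interval on which $s$ stays in $[\theta_1,\theta_2]$ and takes the two extreme values at its endpoints. Call it $I_{(\sigma,+1)}$. Define $I_{(\sigma,-1)}$ in the same way using $[-\theta_2,-\theta_1]$.

The function $f_{j+1}=s/\theta_1$ satisfies (i) on these intervals. The function $\tilde s$ changes sign on each of them, so a large multiple of it satisfies (ii). This completes the induction. At stage $m$, take any $\lambda_\sigma\in I_\sigma$. ∎

## C Proofs for nonconvex penalties

**Lemma C.1.** *Suppose $\rho$ is nonconvex and has a finite nonzero derivative at $z_0$. Then $\rho$ encodes $m$ bits with $2m+1$ features. If $\rho$ is also $C^2$ near $z_0$, the resulting tasks $P_{j,\pm}$ can be taken $K$-regular, with $K$ depending only on $\rho$.*

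*Proof.* Fix $\xi$ and put $\zeta=\min\{\xi,2^{-m-1}\}$. Let $x_\sigma=\sum_{j=1}^m2^{-j}\sigma_j$. These numbers lie in $(-1,1)$ and are $2^{1-m}$-separated.

*Step 1: a switch.* A lower semicontinuous, midpoint convex function is convex. So there are $\alpha\neq\beta$ with $\rho(\alpha)+\rho(\beta)<2\rho(z)$, where $z=(\alpha+\beta)/2$. Choose $b_0>0$ with
$$b_0(\alpha-\beta)^2+\rho(\alpha)+\rho(\beta)<2\rho(z).$$
Consider two features with objective
$$A(u+v-2z)^2+b(u-v)^2+\lambda\rho(u)+\lambda\rho(v).\tag{4}$$
At $\lambda=1$, its infimum on the diagonal $u=v$ tends to $2\rho(z)$ as $A\to\infty$, by lower semicontinuity. Fix $A$ so large that the point $(\alpha,\beta)$ beats the whole diagonal for every $b\in(0,b_0)$.

The optimal value at $\lambda=1$ is concave in $b$, and every minimizer supplies the supergradient $(u-v)^2$. Fix $b\in(0,b_0)$ at which this value is differentiable. All minimizers then have the same value $|u-v|=\Delta>0$.

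By Lemma A.2, there is $\gamma\in(0,1]$ such that all minimizers of (4) with $\lambda\in[1,1+\gamma]$ satisfy
$$\big|\,|u-v|/\Delta-1\,\big|<\zeta .$$

*Step 2: a feature that tracks $\lambda$.* Take a feature $t$ with square $B(t-z_0)^2$. Put
$$\lambda_\sigma=1+\frac\gamma2(1+x_\sigma),\qquad s(t)=\frac2\gamma\left(\frac{2B(z_0-t)}{\rho'(z_0)}-1\right)-1 .$$
For large $B$, Lemma A.3 gives $|s(t)-x_\sigma|<\zeta$ for every minimizer $t$ at $\lambda_\sigma$.

*Step 3: coupling.* Take this feature and $m$ switches $(u_j,v_j)$, and let $f_j=(u_j-v_j)/\Delta$. Add one more square,
$$\eta\Big(s(t)-\sum_j2^{-j}f_j\Big)^2.\tag{5}$$
At $\eta=0$ the problem separates into blocks. By Lemma A.2, for small $\eta>0$ every minimizer at every $\lambda_\sigma$ still satisfies $|s-x_\sigma|<\zeta$ and $\big||f_j|-1\big|<\zeta$.

Suppose such a minimizer has sign pattern $(\operatorname{sign}f_j)_j\ne\sigma$. The expression inside the square in (5) then has magnitude greater than $2^{1-m}-2\zeta\ge2\zeta$. Exchange $u_j$ and $v_j$ wherever the sign is wrong. This reduces the magnitude below $2\zeta$ and leaves the rest of the objective unchanged, a contradiction. Hence $|f_j-\sigma_j|<\xi$ for all $j$.

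*Step 4: regularity.* Suppose $\rho$ is $C^2$ with $\rho'\neq0$ on a compact interval $U$ having $z_0$ in its interior. Choose $B$, depending only on $\rho$, so that for all $\lambda\in[1,2]$ the minimizers in Step 2 lie in the interior of $U$ and $2B+\lambda\rho''>0$ on $U$.

The minimizer $t(\lambda)$ is then unique and continuous. It is injective because $\lambda=2B(z_0-t)/\rho'(t)$. In Step 2 we may therefore let $s$ be an affine bijection from $t([1,1+\gamma])$ onto $[-1,1]$, and choose $\lambda_\sigma$ with $s(t(\lambda_\sigma))=x_\sigma$.

Now $A,b,B,z,z_0,\Delta$ depend only on $\rho$, and the example (5) can be made arbitrarily small. Without that example, the eigenvalues of $XX^\top$ are $2A$, $2b$, $B$, and $1$ for any padding features. There are $d+1$ training examples in all. The validation inputs have norm $\sqrt2/\Delta$ and the validation outputs are $\pm1$. The tasks are thus $K$-regular for some $K=K(\rho)$. ∎

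It remains to treat penalties whose derivative vanishes wherever it exists. For $B,z>0$, let
$$\mathcal T_B(z)=\operatorname*{argmin}_t\{B(t-z)^2+\rho(t)\}\subseteq[0,z],$$
and let $\alpha_B(z)$ and $\beta_B(z)$ be its least and greatest elements. If they differ, call $z$ a *jump* and call
$$\rho(\beta_B(z))-\rho(\alpha_B(z))=B\big[(z-\alpha_B(z))^2-(z-\beta_B(z))^2\big]>0$$
its *gap*. Let $\mathcal G$ be the set of all gaps, over all $B$ and $z$.

**Lemma C.2.** *If $\rho$ has no point with a finite nonzero derivative and $\mathcal G$ is finite, then $\rho$ is a multiple of $\mathbf 1\{t\ne0\}$.*

*Proof.* Fix $B$. Adding the optimality inequalities at $z<z'$ gives $\beta_B(z)\le\alpha_B(z')$. The gaps of the jumps in $(0,Z]$ therefore sum to at most $\rho(Z)$. Since $\mathcal G$ is finite, there are finitely many such jumps.

On an interval without jumps, the unique minimizer $t(z)$ is continuous by Lemma A.2. Its image is an interval $J$. The function $Bt^2+\rho(t)$ has a supporting line at every point of $J$, so it is convex on $J$. Thus $\rho$ is locally Lipschitz in the interior of $J$. Its derivative vanishes almost everywhere, so it is constant there.

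The optimal value $e(z)$ is continuous, because $e(z)-Bz^2$ is finite and concave. Hence $\rho(t(z))=e(z)-B(t(z)-z)^2$ is continuous between jumps. It takes at most three values on each such interval, so it is constant on it.

At a jump, the one-sided limits of $t(z)$ are $\alpha_B(z)$ and $\beta_B(z)$, so $\rho(t(z))$ increases by the gap. Also $\rho(t(z))\le Bz^2\to0$ as $z\to0$. It follows that $\rho(\alpha_B(z))$ always lies in the set $\Sigma$ of finite sums of elements of $\mathcal G$, including the empty sum. This set is closed and countable.

As $B\to\infty$ we have $\alpha_B(z)\to z$, so $\rho(z)\in\Sigma$ for every $z>0$. A continuous function on $(0,\infty)$ with countable range is constant. ∎

**Lemma C.3.** *If $\mathcal G$ is infinite, then $\rho$ encodes $m$ bits with $m$ features.*

*Proof.* Choose gaps $c_1,\dots,c_m$ with distinct subset sums. This is possible because each new gap must avoid only finitely many values. Let $B_j,z_j,\mathcal T_j,\alpha_j,\beta_j$ correspond to $c_j$. Put $b_j=(w_j-\alpha_j)/(\beta_j-\alpha_j)$ and $C=\sum_jc_j$, and fix $L>\sum_jc_j^2$.

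For small $\eta\geq0$, the quadratic
$$\sum_jB_j(w_j-z_j)^2+\eta\Big[\Big(\sum_jc_jb_j-C\Big)^2+L\sum_jb_j(1-b_j)\Big]$$
has positive definite Hessian. Up to a constant, it is the training error of a full-rank data set that depends continuously on $\eta$.

Given $\sigma$, let $\tau=\sum_jc_j(1+\sigma_j)/2$ and $\lambda_\sigma=1+2\eta(C-\tau)$. For small $\eta$ this lies in $[1,2]$. The objective at $\lambda_\sigma$ is $F+\eta G$, where
$$F=\sum_j\big[B_j(w_j-z_j)^2+\rho(w_j)\big],$$
$$G=\Big(\sum_jc_jb_j-C\Big)^2+L\sum_jb_j(1-b_j)+2(C-\tau)\sum_j\rho(w_j).$$

The minimizers of $F$ form the set $\mathcal T=\prod_j\mathcal T_j$. On this set $\rho(w_j)$ equals a constant minus $B_j(w_j-z_j)^2$. So $G$ agrees on $\mathcal T$ with a strictly concave quadratic. That quadratic is minimized over the box $\prod_j[\alpha_j,\beta_j]$ only at vertices, and the vertices belong to $\mathcal T$.

At a vertex, $G=(\sum_jc_jb_j-\tau)^2+\text{const}$. Hence $G$ has a unique minimizer $w^\sigma$ on $\mathcal T$, namely the vertex with $2b_j-1=\sigma_j$.

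Let $w^\eta$ minimize $F+\eta G$, and let $\bar w$ be a limit point as $\eta\to0$. By Lemma A.2, $\bar w\in\mathcal T$. Optimality gives
$$0\le F(w^\eta)-\min F\le\eta\big(G(w^\sigma)-G(w^\eta)\big).$$
Since $G$ is locally bounded, $F(w^\eta)\to F(\bar w)$. The quadratic part of $F$ is continuous, so the total penalty also converges along the subsequence. Therefore $G(\bar w)=\lim G(w^\eta)\le G(w^\sigma)$, which forces $\bar w=w^\sigma$.

The functions $f_j=2b_j-1$ thus satisfy Definition 2 for all small $\eta$. ∎

## D The upper bound for semialgebraic penalties

We use two standard results.

- *Quantifier elimination* (Renegar, 1992). Consider a formula with $s$ polynomials of degree at most $D\ge2$, quantifier blocks of sizes $k_1,\dots,k_\omega$, and $\ell$ free variables. It has a quantifier-free equivalent in which the number of polynomials and their degrees are at most $(sD)^{2^{O(\omega)}\ell\prod_ik_i}$.
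- *Warren's bound* (see Goldberg and Jerrum, 1995). Any $s\ge p$ polynomials of degree at most $D$ in $p$ variables have at most $(8eDs/p)^p$ sign patterns.

**Lemma D.1.** *Fix semialgebraic penalties $\rho_1,\dots,\rho_p$, and let $R_i(w)=\sum_j\rho_i(w_j)$. The validation losses for the regularizers $\sum_i\lambda_iR_i$ have pseudo-dimension $O(d)$, with a constant depending only on $\rho_1,\dots,\rho_p$.*

*Proof.* Fix a task with training error $Q(w)$ and validation error $V(w)$, and let
$$\mathcal S=\{(Q(w),R_1(w),\dots,R_p(w),V(w)):w\in\mathbb R^d\}\subseteq\mathbb R^{p+2}.$$
The graph of $(\rho_1,\dots,\rho_p)$ is a projection of the zero set of one fixed polynomial. To see this, replace $g>0$ by $gu^2=1$ with a new variable $u$, conjunctions by sums of squares, and disjunctions by products.

Summing squares over coordinates shows that $\mathcal S$ is a projection of the zero set of one polynomial of bounded degree in $O(d)$ variables. Quantifier elimination then describes $\mathcal S$ by $2^{O(d)}$ polynomials of degree $2^{O(d)}$.

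For $r\ge0$, the loss exceeds $r$ exactly when
$$\exists(q,R,v)\in\mathcal S:\quad v>r\ \text{ and }\ \forall(q',R',v')\in\mathcal S,\ \ q+\lambda\cdot R\le q'+\lambda\cdot R'.$$
This formula has a bounded number of variables. A second elimination expresses it by $2^{O(d)}$ polynomials in $\lambda$ of degree $2^{O(d)}$. By Warren's bound, shattering $m$ tasks requires $2^m\le(m2^{O(d)})^p$, so $m=O(d)$. ∎

## E Proof of Theorem 5.2

Comparison with zero shows that every minimizer of (3) has norm at most $\sqrt2$. The loss is therefore at most $(1+\sqrt2)^2<6$. Lemma D.1 and (2) give the upper bound. We now prove the lower bound.

*Step 1: the first example.* Take input $d^{-1/2}\mathbf 1$ and output $1$. With this example alone, a minimizer of (3) with support $S$ of size $k$ has the form
$$w=\frac{\mathbf 1_S}{\tau\sqrt d},\qquad\tau=\lambda+\frac kd.\tag{6}$$
Its objective value is
$$V_k(\lambda)=\frac{\lambda}{\lambda+k/d}+\frac k{3d}.$$
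This is strictly convex in $k$, with real minimizer $k/d=\sqrt{3\lambda}-\lambda$. For $\lambda\in[1,2]$, every optimal size therefore satisfies $|\tau-\sqrt{3\lambda}|\le1/d$. In particular,
$$0.4d\le k\le0.75d,\qquad1.7\le\tau\le2.5 .$$

By compactness, $\tau$ attains a maximum $\tau^*$ over $\lambda\in[1,2]$ and optimal sizes $k$. Let $(\lambda^*,k^*)$ attain it. The estimate on $\tau$ shows that $\lambda^*>1$.

We claim that $k^*$ is the unique optimal size just below $\lambda^*$. The difference $V_{k+1}-V_k$ has the sign of
$$D_k(\lambda)=(\lambda+k/d)(\lambda+(k+1)/d)-3\lambda .$$
Maximality of $\tau^*$ gives $D_{k^*}(\lambda^*)>0$. Also $D_{k^*-1}(\lambda^*)\le0$ and $D_{k^*-1}'(\lambda^*)=2\tau^*-1/d-3>0$. The claim follows from convexity in $k$.

Fix $\gamma\in(0,0.1)$ so small that $\lambda^*-\gamma\ge1$ and $k^*$ is uniquely optimal on $[\lambda^*-\gamma,\lambda^*)$.

*Step 2: the second example.* Let $m=\lfloor d/10\rfloor$. Divide the features into an anchor $0$, digits $1,\dots,m$, two groups $G_+$ and $G_-$ of size $m$, and $d-3m-1$ spare features.

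Fix $j\in\{1,\dots,m\}$. Let $c_1,\dots,c_{2m}$ be the linear forms
$$z_i-z_j\quad(i\in G_+),\qquad z_i+z_j-z_0\quad(i\in G_-).$$
Define $u\in\mathbb R^d$ by
$$u\cdot z=(\tau^*-\gamma)z_0+\gamma\sum_{i=1}^m2^{-i}z_i+\sum_{\ell=1}^{2m}10^\ell c_\ell(z).$$
The second example of training set $j$ has input $\delta\sqrt d\,u$ and output $\delta$. It satisfies the norm constraints for small $\delta>0$.

Consider minimizers along any sequence with $\delta\to0$ and with coefficients converging to some $\lambda\in[1,2]$. They are bounded. By lower semicontinuity, each limit point minimizes the one-example problem and so has the form (6).

Apart from the term $\delta^2(1-\sqrt d\,u\cdot w)^2$, the objective is invariant under permutations of the coordinates. No permutation of a minimizer can therefore decrease this term. Dividing by $\delta^2$ and passing to the limit gives
$$|\tau-u\cdot\mathbf 1_S|\le|\tau-u\cdot\mathbf 1_{S'}|\qquad\text{whenever }|S'|=|S|.\tag{7}$$

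*Step 3: the selected support.* Call $z\in\{0,1\}^d$ *valid* if $z_0=1$ and every $c_\ell(z)=0$. There are three possibilities.

- If $z$ is valid, then $|\tau-u\cdot z|\le0.8$.
- If every $c_\ell(z)=0$ but $z_0=0$, then $|\tau-u\cdot z|\ge1.6$.
- If some $c_\ell(z)\ne0$, then $\sum_\ell10^\ell c_\ell(z)$ is a nonzero multiple of ten, because the $c_\ell(z)$ are integers of magnitude at most two. Hence $|\tau-u\cdot z|\ge7.5$.

A valid vector has between $m+1$ and $2m+1$ nonzero entries outside the spare features. Every digit pattern therefore extends to a valid vector of any size in $[2m+1,d-2m]$. This range contains $[0.4d,0.75d]$. By (7), $z=\mathbf 1_S$ is valid.

For $\sigma\in\{\pm1\}^m$, put
$$\lambda_\sigma=\lambda^*-\gamma+\gamma\sum_{i=1}^m2^{-i}\,\frac{1+\sigma_i}2 .$$
At this value the support size is $k^*$. A valid vector achieves $u\cdot z=\tau$ exactly when $2z_i-1=\sigma_i$ for all digits $i$. By (7), these are the digits of $\mathbf 1_S$.

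*Step 4: validation.* Let $P_{j,\pm}$ have training set $j$, validation input $(\mathbf 1_{G_+}-\mathbf 1_{G_-})/\sqrt{2m}$, and validation output $\pm1$. For a valid support, the prediction of (6) is
$$(2z_j-1)\frac q\tau,\qquad q=\sqrt{\frac m{2d}}\ge0.21 .$$
A prediction $p$ has average loss $1+p^2$ over the two outputs, and half the difference of the two losses is $2p$.

Steps 2 and 3 apply to every convergent sequence of coefficients and every choice of minimizers. In the notation of Lemma A.1, as $\delta\to0$ they give
$$\inf_{\lambda\in[1,2]}a(\lambda)\ge1+\Big(\frac q{\tau^*}\Big)^2-o(1),\qquad a(\lambda_\sigma)\le1+\Big(\frac q{\tau^*-\gamma}\Big)^2+o(1),$$
$$\sigma_jg_j(\lambda_\sigma)\ge\frac{2q}{\tau^*}-o(1)\ge0.16-o(1).$$
Choose $\gamma$ small in terms of $\epsilon$, and then choose $\delta$ small. The hypotheses of Lemma A.1 hold, so $\Omega(m/\epsilon^2)=\Omega(d/\epsilon^2)$ tasks are necessary. ∎
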